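# OBSTACLE PROBLEMS WITH VANISHING COHESION LENGTH: THE ACTIVE SET ITERATION AS A HELE-SHAW FLOW AND ERROR ESTIMATES FOR BERNOULLI'S PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The obstacle problem with cohesion of Hintermüller, Kovtunenko, and Kunisch is studied as the cohesion length $\delta$ tends to zero, on a convex domain with a Lipschitz force and a constant positive gap at the boundary. Their active set iteration, started from full cohesion and with the contact subproblems solved exactly, is shown to be a threshold dynamics with time step $\delta$ for the Hele-Shaw flow $V=2(|\nabla v|-1)$. In every dimension $d\ge2$ the error in the active set, averaged over a load parameter, is $O(\delta^{1/7})$ uniformly in time. The limit of the iteration agrees with Perron's least solution of Bernoulli's free boundary problem up to a change $O(\delta)$ of the load. For linear finite elements with exactly integrated cohesion force, on quasi-uniform nonobtuse meshes of a rectangle, the change is $O(\delta+h^2|\log h|^2/\delta^2)$. A one-dimensional example shows that the terms $\delta$ and $h^2/\delta^2$ cannot be improved. No assumption is made on the regularity or the topology of the free boundaries.

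**Key words.** obstacle problem with cohesion, hemivariational inequality, active set method, threshold dynamics, Hele-Shaw flow, Bernoulli problem, error estimates

**AMS subject classifications.** 49J40, 35R35, 65K15, 65N15

## 1. Introduction.

We are concerned with the limit $\delta\to0$ in the following problem: Find $u$ with $u=b$ on $\partial\Omega$ and

$$\text{(COH)}\qquad u\ge0,\qquad \lambda:=-\Delta u-f+\frac1{2\delta}\mathcal H(\delta-u)\ge0,\qquad u\lambda=0\quad\text{in }\Omega .$$

Here $\mathcal H$ is the Heaviside function with $\mathcal H(0)=1$. The unknown is the gap between a membrane and an obstacle which attracts it up to the distance $\delta$. Hintermüller, Kovtunenko, and Kunisch [17] introduced a primal-dual active set (PDAS) method for (COH) and proved that, on a fixed mesh, it terminates at a solution. They note that $\delta$ is small in applications. Since solutions are not unique, three questions arise in this regime: which state does the method select, how does it get there, and how fine must the mesh be?

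The formal limit of (COH) is Griffith's model of brittle debonding, that is, Bernoulli's problem

$$\text{(BP)}\qquad -\Delta U=f\ \text{ in }\{U>0\},\qquad |\nabla U|=1\ \text{ on }\partial\{U>0\}\cap\Omega,\qquad U=b\ \text{ on }\partial\Omega .$$

We show that the iteration itself also has a limit. With $t=n\delta$, the $n$th cohesion set $A^n$ approximates a set $A(t)$ whose boundary moves inward with the normal speed

$$\text{(HS)}\qquad V=2\big(|\nabla v_{A(t)}|-1\big),\qquad A(0)=\overline\Omega,$$

where $v_A$ is the membrane glued to the obstacle on $A$. This is a Hele-Shaw flow whose equilibria solve (BP).

We assume that $\Omega$ is convex, $f$ is Lipschitz, and $b>0$ is constant. Solutions may jump when the data vary. We therefore use the data $(f+\tau,b+\tau)$ and measure errors first by a change of the *load* $\tau$. Let $U_\tau$ be Perron's least solution of (BP). The results are as follows.

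1. The iteration selects a solution $u^\star_\tau$ with $U_{\tau-C\delta}\le(u_\tau^\star-\delta)_+\le u_\tau^\star\le U_{\tau+C\delta}$ (Theorem 1). The errors in the gap and in the debonded set are thus $O(\delta)$, on average over $\tau$ and for almost every $\tau$.

2. For $d\ge2$ the sets $A^n$ follow (HS) for all times, through any singularities, with mean error $O(\delta^{1/7})$ (Theorem 2). The iterates need a number of steps of exact order $1/\delta$ to rise to within a fixed small tolerance of $U_\tau$ (Theorem 3).

3. The error estimates carry over to linear finite elements with a discrete maximum principle (Theorem 4). On quasi-uniform meshes of a rectangle, $U_\tau$ is approximated with mean error $O((h|\log h|)^{2/3})$ if the cohesion force is integrated exactly, and $O(h^{1/2})$ by the algorithm of [17]. Convergence can fail for arbitrarily small fixed ratios $h/\delta$ (Proposition 4).

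The results on the iterates concern the variant in which each convex contact subproblem is solved exactly. The simultaneous update of the contact set used in [17] is ill-defined in function space already without cohesion; see [23]. On a mesh both variants return the same solution. We do not claim that the exponent $1/7$ is optimal.

For (BP) we refer to [2], for Perron's method to [6], and for semilinear approximations to [5]. Such approximations were recently used in [1] to derive variational properties of Perron's solutions. First-order rates for a related parabolic limit are proved in [14] when the limit is a classical solution. Numerical methods for (BP) are discussed in [16]. In [12] least supersolutions are computed by applying a level set method to a law of the form (HS). We know of no earlier rate of convergence to Perron's solution, for a singular perturbation or a discretization, that is free of assumptions on the free boundary.

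Viscosity solutions of Hele-Shaw type flows are studied in [7], [18], [25], and our notion of solution is modeled on [7]. The classical law $V=|\nabla v|$ reduces to an obstacle problem by integration in time [10], but the constant term in (HS) destroys this reduction. Theorem 2 is a counterpart for (HS) of the convergence theorems [3], [11] for the threshold dynamics [20] of mean curvature flow. Here the velocity is nonlocal and unbounded, and the rate holds past singularities. The need to resolve the cohesive zone is known in engineering [26]; for pinning on lattices see [13].

Section 2 contains the setting and two barriers. The brittle limit is treated in section 3, and the iteration and its discretization in section 4. Section 5 gives the example on sharpness.

## 2. The cohesion problem and the active set iteration.

Let $\Omega\subset\mathbb R^d$ be a bounded convex domain containing $0$, let $f$ be Lipschitz on $\overline\Omega$, and let $b>0$. The model of [17], with a smooth obstacle that is constant and negative on $\partial\Omega$, takes the form (COH) when the gap is multiplied by $(D/2\gamma)^{1/2}$. Here $D$ is the stiffness and $\gamma$ the cohesion energy.

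We set
$$f_\tau=f+\tau,\quad b_\tau=b+\tau,\quad \sigma=\frac1{2\delta},\quad F=\|f\|_\infty+b,\quad J=[-b/4,b/4].$$
All loads satisfy $|\tau|\le b/2$. Constants $c,C>0$ depend only on $\Omega,f,b$, and $\delta$ is always small in terms of these data. We write $B(x,r)$ for open balls and $B_r=B(0,r)$. Let $\bar u\in H^1_0(\Omega)$ solve $-\Delta\bar u=F$, and put $M=2b+\max\bar u$. By convexity, $\bar u\le L\operatorname{dist}(\cdot,\partial\Omega)$ for some constant $L$.

For measurable $A\subset\overline\Omega$, let $u=S(A)$ solve the convex problem

$$\text{minimize }\int_\Omega\Big(\frac12|\nabla v|^2-(f_\tau-\sigma\chi_A)v\Big)dx\quad\text{over }v\in b_\tau+H_0^1(\Omega),\ v\ge0.\tag{1}$$

It is classical [19] that $u\in C(\overline\Omega)\cap W^{2,s}_{\rm loc}(\Omega)$ for all $s<\infty$, and that
$$-\Delta u=(f_\tau-\sigma\chi_A)\chi_{\{u>0\}}\ge f_\tau-\sigma\chi_A .$$
For open $G\subset\Omega$ and $w\in C(\overline G)\cap H^1_{\rm loc}(G)$, the maximum principle gives two comparison rules.

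**(C1)** If $w\ge0$, $\Delta w\le\sigma\chi_A-f_\tau$ in $G$, and $w\ge u$ on $\partial G$, then $w\ge u$ in $G$.

**(C2)** If $\Delta w\ge\sigma\chi_A-f_\tau$ in $G\cap\{w>0\}$ and $w\le u$ on $\partial G$, then $w\le u$ in $G$.

In particular, $S(A)\le b_\tau+\bar u\le M$. Moreover, $S(A)$ increases when $A$ shrinks or the data increase.

**Algorithm 1.**

(0) Set $A^0=\overline\Omega$ and $n=0$.

(1) Compute $u^n=S(A^n)$.

(2) Set $A^{n+1}=\{u^n\le\delta\}$, increase $n$ by one, and return to step (1).

**Proposition 1.** *The sets $A^n$ decrease, and $u^n$ increases uniformly to a solution $u_\tau^\star$ of* (COH) *with load $\tau$. This solution lies below every nonnegative $w\in C(\overline\Omega)\cap H^1_{\rm loc}(\Omega)$ with $w\ge b_\tau$ on $\partial\Omega$ and $\Delta w\le\sigma\chi_{\{w\le\delta\}}-f_\tau$.*

*Proof.* Monotonicity follows by induction from $A^1\subset A^0$. Let $A^\star=\bigcap A^n$. By (C1),
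$$0\le S(A^\star)-u^n\le(-\Delta)^{-1}(\sigma\chi_{A^n\setminus A^\star}),$$
and the right side tends to zero uniformly. Hence $u^\star_\tau=S(A^\star)$ and $A^\star=\{u_\tau^\star\le\delta\}$. Finally, $\{w\le\delta\}\subset A^n$ implies $u^n\le w$ by (C1), and so $\{w\le\delta\}\subset A^{n+1}$. ∎

Our barriers are built from the one-dimensional profile with slope $q>0$,
$$\Psi_q(s)=\frac{(s+2q\delta)_+^2}{4\delta}\quad(s\le0),\qquad \Psi_q(s)=q^2\delta+qs\quad(s\ge0).$$
It is nondecreasing and of class $C^{1,1}$, and for $V\ge0$,

$$\Psi_q''=\sigma\chi_{(-2q\delta,0)},\qquad qs_+\le\Psi_q(s)\le q(s+2q\delta)_+,\qquad \Psi_q(-V\delta)=\delta\,(q-V/2)_+^2 .\tag{2}$$

The last identity explains (HS): one step moves a planar front of slope $q\ge1$ by $2(q-1)\delta$.

**Lemma 1.** (a) *We have $\operatorname{dist}(A^n,\partial\Omega)\ge\min(2n\delta,c)$.*

(b) *Let $\delta\le cr^2$, $B(z,2r)\subset\Omega$, and $B(z,r)\subset A$. Then $S(A)=0$ on $B(z,r-C\delta/r)$, and*
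$$S(A)\le C\delta/r^2+C\operatorname{dist}(\cdot,B(z,r))/r\quad\text{in }\overline\Omega.$$

*Proof.* (a) Let $\ell$ be the distance to a supporting hyperplane of $\Omega$, and suppose $A^n\subset\{\ell\ge a\}$ with $0\le a\le c$. Put $\zeta=a-\ell$ and $w=\Psi_3(2\zeta+F\zeta_+^2)$. On $\{w>0\}$ we have $\Delta w=4\sigma$ where $\zeta<0$, and $\Delta w=6F$ where $\zeta>0$. Also $w\le b/2$ in $\overline\Omega$ if $c$ is small. Thus $u^n\ge w$ by (C2), and (2) gives $A^{n+1}\subset\{\ell\ge a+2\delta\}$.

(b) Let $z=0$ and $\zeta(x)=c_dr(1-(r/|x|)^d)$, where $c_d$ is chosen so that $|\nabla\zeta|\le1/2$ for $|x|\ge r/2$. Then $\Delta\zeta\le-c/r$ for $0<|x|\le2r$. Choose $q=C/r$ so that $q\zeta\ge M$ on $\partial B_{2r}$ and $q\Delta\zeta\le-F$ in $B_{2r}\setminus\{0\}$.

The function $w=\Psi_q(\zeta)$ vanishes on $B_{r-C\delta/r}\supset B_{r/2}$. It satisfies $\Delta w\le\sigma/4\le\sigma-F$ in $B_r$ and $\Delta w\le-F$ in $B_{2r}\setminus B_r$. Hence $S(A)\le w$ in $B_{2r}$ by (C1). Outside $B_{2r}$ we use $S(A)\le M$. ∎

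## 3. Brittle limit of the problem.

Let $\beta\ge0$ be continuous on $[0,\infty)$, and let $q\ge0$. The class $\mathcal S_\tau(\beta,q)$ consists of the lower semicontinuous functions $v:\overline\Omega\to[0,\infty)$ with $v\ge b_\tau$ on $\partial\Omega$ and the following property. Whenever $\varphi\in C^2$ touches $v$ locally from below at $x\in\Omega$,
$$\Delta\varphi(x)\le\beta(v(x))-f_\tau(x)\quad\text{if }v(x)>0,\qquad |\nabla\varphi(x)|\le q\quad\text{if }v(x)=0.$$
Thus $\mathcal S_\tau(0,1)$ is the class of viscosity supersolutions of (BP). Perron's least solution is its pointwise infimum,
$$U_\tau=\inf\{v:\ v\in\mathcal S_\tau(0,1)\};$$
compare [1], [6], [12]. We use only this definition. Clearly $U_\tau$ is nondecreasing in $\tau$.

The following gradient bound is of the type found by Modica [21]. We obtain it by an inf-convolution, which requires no regularity of the free boundary.

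**Lemma 2.** *There is a constant $Q$ with the following property. If $\int_0^\infty\beta\le1$ and $0\le q<q'\le2$, then every $v\in\mathcal S_\tau(\beta,q)$ lies above a Lipschitz function $\tilde v\in\mathcal S_\tau(\beta,q)$ with $\tilde v=b_\tau$ on $\partial\Omega$ and*

$$|\nabla\tilde v|^2\le q'^2+2\int_0^{\tilde v}\beta(s)\,ds+2Q\tilde v\quad\text{a.e. in }\Omega.\tag{3}$$

*Proof.* Replacing $v$ by $\min(v,b_\tau+\bar u)$, we may assume $v\le b_\tau+\bar u$. Choose $Q$ with
$$Q\ge2F,\qquad Qb>L^2,\qquad Q^2\ge2\operatorname{Lip}(f)(6+2QM)^{1/2}.$$
Let $\Theta\in C^2$ be the increasing function with $\Theta(0)=0$ and $\Theta'^2=q'^2+2\int_0^\Theta\beta+2Q\Theta$. Then $\Theta''=\beta(\Theta)+Q$. Put $w=\Theta^{-1}(v)$ and $w_b=\Theta^{-1}(b_\tau)$.

Suppose that $\varphi$ touches $w$ from below at $y\in\Omega$ and $|\nabla\varphi(y)|=1$. We test $v$ with $\Theta(\varphi)$, extending $\Theta$ slightly to negative arguments. Since $q'>q$, we obtain $w(y)>0$ and

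$$\Delta\varphi(y)\le-\frac{f_\tau(y)+Q}{\Theta'(w(y))}<0.\tag{4}$$

Define
$$\tilde w(x)=\min_{y\in\overline\Omega}\{w(y)+|x-y|\},\qquad\tilde v=\Theta(\tilde w).$$
Then $\tilde v\le v$, and (3) holds because $\tilde w$ is $1$-Lipschitz.

Let $\ell$ be the distance to a supporting hyperplane at $x\in\partial\Omega$. By (4), $w+\ell$ has no interior minimum. Hence $w(y)+|x-y|\ge w(y)+\ell(y)\ge w_b$, which proves $\tilde v=b_\tau$ on $\partial\Omega$. Next, $\Theta'>L$ wherever $\Theta\ge b_\tau$, so $w(x)<w_b+\operatorname{dist}(x,\partial\Omega)$ for $x\in\Omega$. For such $x$ the minimum is therefore attained at some $y\in\Omega$.

Let $\psi$ touch $\tilde v$ from below at $x\in\Omega$. If $y=x$, then $\psi$ also touches $v$, and the required inequality holds. Otherwise let $r=|x-y|>0$ and $\varphi=\Theta^{-1}(\psi)$. Since $\varphi$ touches the cone $w(y)+|\cdot-y|$ from below at $x$, we have $|\nabla\varphi(x)|=1$. Moreover, $\varphi(\cdot+x-y)-r$ touches $w$ from below at $y$. By the choice of $Q$,
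$$\frac{f_\tau(x)+Q}{f_\tau(y)+Q}\le1+\frac{2\operatorname{Lip}(f)\,r}{Q}\le1+\frac{Qr}{\Theta'(w(y))}\le\frac{\Theta'(w(y)+r)}{\Theta'(w(y))}.$$
Thus (4) gives $\Theta'(\tilde w(x))\Delta\varphi(x)\le-f_\tau(x)-Q$, that is, $\Delta\psi(x)\le\beta(\tilde v(x))-f_\tau(x)$. ∎

In particular, $U_\tau$ is Lipschitz uniformly in $\tau$, and it equals $b_\tau$ on $\partial\Omega$.

**Theorem 1.** *For $d\ge1$, $|\tau|\le b/3$, and small $\delta$,*

$$U_{\tau-C\delta}\le(u^\star_\tau-\delta)_+\le u^\star_\tau\le U_{\tau+C\delta}\quad\text{in }\overline\Omega.\tag{5}$$

*Proof.* Choose a continuous $\beta\ge\sigma\chi_{[0,\delta]}$, supported in $[0,2\delta]$, with $2\int\beta\le1+\delta$. Since $u_\tau^\star\in C^1(\Omega)$ and $\Delta u_\tau^\star\le\beta(u^\star_\tau)-f_\tau$, we have $u^\star_\tau\in\mathcal S_\tau(\beta,0)$.

Lemma 2 with $q'^2=\delta$ yields $\tilde u\le u^\star_\tau$ with $|\nabla\tilde u|\le\mu:=1+C\delta$ on $\{\tilde u<3\delta\}$. The function $v=(\tilde u-2\delta)_+/\mu$ is $1$-Lipschitz near each of its zeros. It satisfies $-\Delta v\ge f_\tau/\mu$ in $\{v>0\}$, and it equals $(b_\tau-2\delta)/\mu$ on $\partial\Omega$. Hence $v\in\mathcal S_{\tau-C\delta}(0,1)$, which proves the first inequality.

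For the last one, let $v\in\mathcal S_{\tau+C\delta}(0,1)$ and take $\tilde v$ from Lemma 2 with $q'^2=1+\delta$. There is $C'$, independent of $C$, such that $W=\tilde v/(1+C'\delta)$ satisfies
$$|\nabla W|^2\le1-2F\delta\quad\text{on }\{W<2\delta\}.$$
If $C$ is large, then $W\ge b_\tau+\delta$ on $\partial\Omega$, and $-\Delta W\ge f_\tau$ in $\{W>0\}$. The latter holds in the viscosity sense and hence weakly.

Let $\Phi(s)=\Psi_1(s-2\delta)$, so that $\Phi'(0)=0$ and $\Phi(2\delta)=\delta$. For $0\le\phi\in C_0^\infty(\Omega)$ we may test the inequality for $W$ with $\Phi'(W)\phi$. This gives, in all of $\Omega$,
$$\Delta\Phi(W)\le-f_\tau\Phi'(W)+\sigma|\nabla W|^2\chi_{\{W<2\delta\}}\le-f_\tau+\sigma\chi_{\{\Phi(W)\le\delta\}}.$$
Since $\Phi(W)\ge b_\tau$ on $\partial\Omega$, Proposition 1 yields $u^\star_\tau\le\Phi(W)\le v$. It remains to take the infimum over $v$. ∎

To convert such bounds into error estimates we use monotonicity in the load, as is done for generic uniqueness in [15].

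**Corollary 1.** *Let $m(\tau)=\int_\Omega U_\tau\,dx+|\{U_\tau>0\}|$. If $U_{\tau-\varepsilon}\le v\le U_{\tau+\varepsilon}$, then*
$$\|v-U_\tau\|_{L^1(\Omega)}+\big|\{v>0\}\triangle\{U_\tau>0\}\big|\le m(\tau+\varepsilon)-m(\tau-\varepsilon).$$
*The integral of the right side over $J$ is at most $C\varepsilon$. As $\varepsilon\to0$, the right side is $O(\varepsilon)$ for almost every $\tau$, and it tends to zero for all but countably many $\tau$.*

*Proof.* Both $v$ and $U_\tau$ lie between $U_{\tau-\varepsilon}$ and $U_{\tau+\varepsilon}$. The function $m$ is bounded and nondecreasing. Hence it is differentiable almost everywhere and has at most countably many jumps. ∎

## 4. The active set iteration as a Hele-Shaw flow.

In sections 4.1–4.3 we assume $d\ge2$.

### 4.1. Weak solutions and consistency.

A *test triple* $(K,x,\nu)$ of radius $r$ consists of a set $K=Z+B_r$ with $Z$ compact, a point $x$, and a unit vector $\nu$, such that
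$$Z+B_{2r}\subset\Omega,\qquad x-r\nu\in Z,\qquad B(x+r\nu,r)\subset\Omega\setminus K.$$
Let $v_K$ solve (1) with $A=\emptyset$ and the additional constraint $v=0$ on $K$. In $\Omega\setminus\overline K$ it satisfies $-\Delta v_K=f_\tau\chi_{\{v_K>0\}}\ge f_\tau$. Comparison with $b_\tau+\bar u$, and with the function $q\zeta_+$ from the proof of Lemma 1(b), gives

$$v_K\le b_\tau+\bar u,\qquad v_K\le C\operatorname{dist}(\cdot,K)/r.\tag{6}$$

In particular, $v_K$ is continuous on $\overline\Omega$.

**Lemma 3.** *For a test triple of radius $r$ there is a slope $p=p_\tau(K,x)\in[0,C/r]$ such that*
$$|v_K(x+z)-p\,(z\cdot\nu)_+|\le C(|z|/r)^{19/10}\quad\text{for }|z|\le r/2.$$

*Proof.* Rescale space so that $r=1$ and $x=0$. Write $v=v_K$, $\xi=z\cdot\nu$, and $B=B(\nu,1)$. Outside $B$ we have $2\xi\le|z|^2$. By (6), both $v$ and $\xi_+$ are $O(|z|^2)$ there.

In $B$ write $v=v_1+v_2$, where $v_1=0$ on $\partial B$ and $v_2$ is harmonic. Since $\Delta v_1$ is bounded, $v_1$ is bounded in $C^{1,9/10}(\overline B)$, and $\nabla v_1(0)$ is parallel to $\nu$. Poisson's formula gives
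$$v_2(z)=\frac{2\xi-|z|^2}{|\partial B|}\int_{\partial B}\frac{v(y)}{|z-y|^{d}}\,dS_y=\frac{2\xi}{|\partial B|}\int_{\partial B}\frac{v(y)}{|y|^{d}}\,dS_y+O\Big(|z|^2\log\frac1{|z|}\Big).$$
Indeed, $v(y)\le C|y|^2$, so the part $|y|\le2|z|$ contributes $O(|z|^2)$ to both expressions. On the remaining part the two kernels differ by at most $C|z||y|^{-d-1}$. ∎

**Definition 1.** Let $A(t)\subset\overline\Omega$, $t\ge0$, be a nonincreasing family of measurable sets. In the conditions below, $(K,x,\nu)$ is any test triple, $t,R>0$, and $V\ge0$.

(a) The family is a *supersolution* of (HS) if its graph is closed, $A(t)\subset\Omega$ for $t>0$, and $p_\tau(K,x)\le1+V/2$ whenever
$$x\in A(t)\subset\overline K,\qquad A(t-\alpha)\cap B(x+R\nu,R-V\alpha)=\emptyset\ \text{ for all small }\alpha\ge0.$$

(b) It is a *subsolution* if its graph is open in $\mathbb R^d\times[0,\infty)$, $A(0)=\Omega$, $A(t)=\operatorname{int}\bigcap_{s<t}A(s)$ for $t>0$, and $p_\tau(K,x)\ge1+V/2$ whenever
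$$x\notin A(t),\qquad K\subset A(t),\qquad B(x-R\nu,R+V\alpha)\subset A(t-\alpha)\ \text{ for all small }\alpha\ge0.$$

(c) It is a *weak solution* if it contains a subsolution and is contained in a supersolution.

For a smooth shrinking motion obeying (HS), the inequalities in (a) and (b) follow from the maximum principle. The identity for $A(t)$ in (b) forbids the nucleation of holes.

The next lemma determines the effect of one step from local information. Its hypotheses are flatness conditions like those in [9].

**Lemma 4.** *Let $0<\omega\le1/(10d)$, $\mu=1+10d\omega$, $p\ge1/2$, and $V\ge0$. Let $r,\rho>0$ satisfy*
$$\rho\le\omega r,\qquad F\rho\le\omega,\qquad4p\delta\le\omega\rho,\qquad 3p\rho\le b_\tau,\qquad V\delta\le\rho.$$
*Let $u=S(A)$, $|\nu|=1$, $\xi(z)=(z-x)\cdot\nu$, and $y=x-V\delta\nu\in\overline\Omega$.*

(a) *Suppose that $B(x-r\nu,r)\subset A$, that $\overline B(x,\rho)\subset\Omega$, and that $u\le p(\xi+\omega\rho)_+$ on $\overline B(x,\rho)$. If $u(y)\ge\delta$, then $1+V/2\le\mu^2p$.*

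(b) *Suppose that $B(x+r\nu,r)\cap A=\emptyset$ and that $u\ge p(\xi-\omega\rho/4)$ on $\overline B(x,\rho)\cap\overline\Omega$. If $u(y)\le\delta$, then $p\le\mu^2(1+V/2)$.*

*Proof.* Take $x=0$, and note that $\mu\le2$ and $\sigma\omega\ge F$. Define
$$\zeta_\pm(z)=\big(1\mp(2d+1)\omega\big)\xi\pm\frac\omega\rho\big(|z|^2-(d+1)\xi^2\big)=:a_\pm(z)\,\xi\pm\frac\omega\rho|z|^2.$$
On $\overline B_\rho$ we have
$$\mu^{-1}\le a_+\le1\le a_-\le\mu,\qquad|\nabla\zeta_+|\le1-\omega,\qquad|\nabla\zeta_-|\ge1+\omega,\qquad\Delta\zeta_\pm=\mp2\omega/\rho.$$

(a) Let $q=\mu p$ and $w=\Psi_q(\zeta_+)$. Where $\zeta_+<0$ we have $|z|^2<-r\xi$, hence $z\in A$, and $\Delta w\le\sigma(1-\omega)\le\sigma-F$. Where $\zeta_+>0$ we have $\Delta w=-2q\omega/\rho\le-F$. On $\partial B_\rho$,
$$w\ge q(a_+\xi+\omega\rho)_+\ge p(\xi+\omega\rho)_+\ge u .$$
By (C1), $\delta\le u(y)\le w(y)\le\Psi_q(-V\delta/\mu)$. Now (2) gives $\mu p\ge1+V/(2\mu)$.

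(b) We may assume $p\ge1$. Let $q=p/\mu\ge1/2$ and $w=\Psi_q(\zeta_-)$. Where $\zeta_->0$ we have $|z|^2<2r\xi$, hence $z\notin A$, and $\Delta w\ge F$. Where $\zeta_-<0<w$ we have $\Delta w\ge\sigma(1+\omega)\ge\sigma+F$. By (2), $w\le3p\rho\le b_\tau$ in $\overline B_\rho$, and on $\partial B_\rho\cap\overline\Omega$,
$$w\le q(a_-\xi-\omega\rho/2)_+\le p(\xi-\omega\rho/4)_+\le u.$$
Thus (C2) in $B_\rho\cap\Omega$ gives $\delta\ge u(y)\ge w(y)\ge\Psi_q(-\mu V\delta)$. Hence $p/\mu\le1+\mu V/2$. ∎

**Lemma 5.** *Let $A$ be a subsolution, or let $A(n\delta)=\operatorname{int}A^n$ with $\delta\le cr^2$. Suppose that $R\ge2r$, $B(z,R)\subset A(t')$, and $B(z,R+r)\subset\Omega$. Then $B(z,R-r)\subset A(t)$ for $0\le t-t'\le cr^2$.*

*Proof.* For the iteration, write the ball as a union of balls of radius $r$. By Lemma 1(b), its radius decreases by at most $C\delta/r$ in each step.

For a subsolution, choose $V=C/r$ so that $1+V/2$ exceeds the slope of every test triple of radius $r/2$. Put $R(s)=R-r/2-V(s-t')$ for $0\le s-t'\le r/(2V)$. Suppose there is a first such time $s$ with $\overline B(z,R(s))\not\subset A(s)$. Then $s>t'$. Since holes do not nucleate, $K=B(z,R(s))$ is contained in $A(s)$, and there is $x\in\partial K\setminus A(s)$. Definition 1(b) gives $p_\tau(K,x)\ge1+V/2$, a contradiction. ∎

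### 4.2. Comparison of the iteration with the flow.

We double the time variable, as in error estimates for Hamilton–Jacobi equations [8]. We then place a test set between the two evolutions, in the spirit of [7].

**Proposition 2.** *There are constants $C_1,C_2$ with the following property. Let $r$ be small, $\delta\le r^7$, $\Lambda=1+C_1r$, and $\tau_2\ge\tau_1+C_2r$. If $A_1$ is a subsolution for the load $\tau_1$ and $A_2$ is a supersolution for the load $\tau_2$, then*
$$A_2(t)\subset\Lambda A_1(t)\quad\text{for all }t\ge0.$$
*This remains true for $t\in\delta\mathbb N_0$ if one of the two families is replaced by the iteration with the respective load, that is, if either $A_1(n\delta)=\operatorname{int}A^n$ or $A_2(n\delta)=A^n$.*

*Proof.* Put $\delta_i=\delta$ if $A_i$ is the iteration, and $\delta_i=0$ otherwise. Thus $\delta_1\delta_2=0$. Time arguments of the iteration are always restricted to $\delta\mathbb N_0$.

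By convexity we can fix $C_1$ so that $\overline\Omega+B_{20r}\subset\Lambda\Omega$. Write $\tilde A=\Lambda A_1$. Lemma 5 provides $c_1>0$ such that, for $z\in\overline\Omega$ and $2r\le R\le10r$,

$$B(z,R)\subset\tilde A(t')\ \Longrightarrow\ B(z,R-r)\subset\tilde A(t)\quad\text{for }0\le t-t'\le2c_1r^2.\tag{7}$$

Define
$$\Gamma(t,s)=\operatorname{dist}\big(A_2(s),\mathbb R^d\setminus\tilde A(t)\big),\qquad P(\theta)=\frac{4\theta_+^2}{c_1^2r^3}.$$
It suffices to prove that $\Gamma(t,s)+P(t-s)>4r$ for all $t,s$. Suppose this is false.

(i) *First contact.* The function $\Gamma$ is lower semicontinuous and nondecreasing in $s$, so only $s\le t+\delta$ need be considered. Hence there is a first time $t$ at which the inequality fails, and a time $s$ minimizing $\Gamma(t,\cdot)+P(t-\cdot)$. From $P(t-s)\le4r$ we get $t-s\le c_1r^2$.

By (7) with $t'=0$ and $R=10r$, we have $t>2c_1r^2$, and so $s>c_1r^2$. Choose $t'$ with $c_1r^2\le t-t'\le2c_1r^2$. Then $t'\le s$, and therefore $\Gamma(t',s)>4r$. Now (7) gives
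$$R:=\Gamma(t,s)\in[3r,4r].$$

Pick $y\in A_2(s)$ and $x=y+R\nu\notin\tilde A(t)$ with $|\nu|=1$. Set
$$V=P'(t-s)\le C/r,\qquad V_1=(V-r)_+,\qquad V_2=V+r.$$
Since $\delta P''\le Cr^4\le r$, the choices of $t$ and $s$ imply

$$\Gamma(t-\alpha,s)\ge R+V_1\alpha,\qquad\Gamma(t,s-\alpha)\ge R-V_2\alpha\tag{8}$$

for those $\alpha\in[0,\delta]$ for which the left sides are defined.

(ii) *The test set.* Put
$$x'=x+V_1\delta_1\nu,\qquad y'=y+V_2\delta_2\nu,\qquad Y=A_2(s-\delta_2)\cup\{y'\}.$$
Then $x'=y'+R'\nu$ with $R'\in[2r,5r]$, and

$$Y+B_{R'}\subset\tilde A(t-\delta_1),\qquad Y\cap B(y'+2r\nu,2r)=\emptyset.\tag{9}$$

For $\delta_2=0$ this follows from the first inequality in (8) and from $A_2(s)\cap B(x,R)=\emptyset$. For $\delta_1=0$ it follows from the second inequality, from $B(y',R')\subset B(y,R)$, and from $x\notin\tilde A(t)$.

Let $K=Y+(R'-r)\nu+B_r$. By (9), $K\subset\tilde A(t-\delta_1)$, and $(K/\Lambda,x'/\Lambda,\nu)$ is a test triple of radius $r/\Lambda$. Let $v=v_{K/\Lambda}$ for the load $\tau_1$, and let $p\le C/r$ be its slope.

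We shall use Lemma 4 with $\omega=r$ and $\rho=r^{7/2}$. Its conditions on the parameters hold for small $r$, because all slopes and speeds are $O(1/r)$. On a ball of radius $\rho$ the error in Lemma 3 is $O(r^{19/4})$, whereas $\omega\rho=r^{9/2}$.

(iii) *A lower bound for the slope.* We claim that

$$1+V/2\le(1+Cr)p.\tag{10}$$

If $\delta_1=0$, then (8) and Definition 1(b) give $p\ge1+V_1/(2\Lambda)$, which implies (10).

If $\delta_1=\delta$, write $t=(n+1)\delta$. Then $K/\Lambda\subset A^n$, and $u^n(x/\Lambda)\ge\delta$ because $x/\Lambda\in\Omega\setminus\operatorname{int}A^{n+1}$. Lemma 1(b), followed by (C1) outside $\overline K/\Lambda$, gives $u^n\le v+C\delta/r^2$.

Let $\xi(z)=(z-x'/\Lambda)\cdot\nu$ and $e=Cr^{19/4}$. On $\overline B(x'/\Lambda,\rho)$ we obtain $u^n\le p\xi_++e$. By Lemma 1(b), $u^n$ vanishes at the points of this ball with $\xi\le-e$, since $(\rho^2+\delta)/r\le2r^6$. With $p'=\max(p,1/2)$ it follows that
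$$u^n\le p'(\xi+3e)_+\le p'(\xi+\omega\rho)_+ .$$
Lemma 4(a) yields $1+V_1/(2\Lambda)\le(1+Cr)p'$. This forces $p'=p$ and proves (10).

(iv) *An upper bound for the slope.* Let $N$ be a constant to be chosen, assume $Nr\le1$, and define
$$w(z)=(1+Nr)\Lambda\,v\big((z+R'\nu)/\Lambda\big),\qquad z\in\overline\Omega.$$
This function vanishes on $\overline K-R'\nu$, which contains $Y$. The argument of $v$ is within $Cr$ of $z$. By (6) and the Lipschitz continuity of $f$, we can choose $C_2$, depending on $N$, so that
$$-\Delta w\le f_{\tau_2}\ \text{ in }\{w>0\},\qquad w\le b_{\tau_2}\ \text{ on }\partial\Omega.$$
We claim that, with $C$ independent of $N$,

$$(1+Nr)p\le(1+Cr)(1+V/2).\tag{11}$$

If $\delta_2=\delta$, write $s=(n+1)\delta$. Since $w=0$ on $A^n$, (C2) and Lemma 3 give
$$u^n(z)\ge w(z)\ge(1+Nr)p\,(z-y')\cdot\nu-Cr^{19/4}\quad\text{on }\overline B(y',\rho)\cap\overline\Omega.$$
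Moreover, $p\ge1/2$ by (10), and $u^n(y)\le\delta$. In view of (9), Lemma 4(b) applies at $y'$ with the speed $V_2$ and gives (11).

If $\delta_2=0$, then $Y=A_2(s)$ is a compact subset of $\Omega$. For small $r'$ let $K'=Y-r'\nu+B_{r'}$. By (9), $(K',y,\nu)$ is a test triple, and $Y\subset\overline{K'}\subset\overline K-R'\nu$. The maximum principle gives $w\le v_{K'}$. By (8) and Definition 1(a),
$$(1+Nr)p\le p_{\tau_2}(K',y)\le1+V_2/2,$$
which again gives (11).

For $N$ large enough, (10) and (11) contradict each other. ∎

### 4.3. Convergence of the algorithm.

We construct weak solutions as half-relaxed limits of the iteration, following the method of [4].

**Proposition 3.** *For every load, problem* (HS) *has a weak solution.*

*Proof.* Let the graph of $A^+$ consist of all limits of points $(x_k,n_k\delta_k)$ with $\delta_k\to0$ and $x_k\in A^{n_k}$, the iteration being run with $\delta=\delta_k$. Let the graph of $A^-$ be the complement of the set of such limits with $x_k\in\mathbb R^d\setminus\operatorname{int}A^{n_k}$.

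Both families are nonincreasing, and $A^-\subset A^+$. The graph of $A^+$ is closed, and that of $A^-$ is open. Lemma 1(a) gives $A^+(t)\subset\Omega$ for $t>0$, and Lemma 5 gives $A^-(0)=\Omega$.

Suppose that $B(z,4r)\subset A^-(s)$ for all $s<t$. Fix $s<t$ close to $t$. Then $B(z,2r)\subset A^{\lfloor s/\delta\rfloor}$ for all small $\delta$, and Lemma 5 gives $z\in A^-(t)$. Hence holes do not nucleate in $A^-$. It remains to check the two inequalities.

Assume the situation of Definition 1(a) for $A^+$. We may suppose $p=p_\tau(K,x)\ge1$. After decreasing $R$, the point $x$ is the unique nearest point of $A^+(t)$ to $z_0=x+R\nu$. Let $V'>V$. For small $\alpha_0$, the function $|z-z_0|-V's$ has a strict minimum at $(x,t)$ on the part of the graph with $t-\alpha_0\le s\le t$.

Choose points of the discrete graphs converging to $(x,t)$, with times $t_k$. Minimize the same function over the $k$th discrete graph with $t-\alpha_0\le s\le t_k$. The minimizers $(y_k,(n_k+1)\delta_k)$ converge to $(x,t)$ and satisfy
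$$u^{n_k}(y_k)\le\delta_k,\qquad A^{n_k}\cap B(z_0,|y_k-z_0|-V'\delta_k)=\emptyset.$$
The sets $A^{n_k}$ lie in shrinking neighborhoods of $\overline K$. Hence $u^{n_k}\ge v_K-o(1)$ uniformly, by (C2).

Fix $\omega$, then a small $\rho$, and then take $k$ large. Let $\nu_k$ be the direction of $z_0-y_k$. By Lemma 3, the hypotheses of Lemma 4(b) hold at $y_k+V'\delta_k\nu_k$ with radius $R/2$. Thus $p\le(1+10d\omega)^2(1+V'/2)$. Now let $\omega\to0$ and $V'\downarrow V$.

In the situation of Definition 1(b) for $A^-$, decrease $R$ again, put $z_0=x-R\nu$, and take $V'<V$. Minimizing $|z-z_0|+V's$ over the complements of the sets $\operatorname{int}A^n$, we find $y_k\to x$ and $n_k\delta_k\to t$ with
$$u^{n_k}(y_k)\ge\delta_k,\qquad B(z_0,|y_k-z_0|+V'_+\delta_k)\subset A^{n_k}.$$
For $V'<0$ the inclusion uses $A^{n_k+1}\subset A^{n_k}$.

Every compact subset of $K$ lies in $A^{n_k}$ for large $k$. By Lemma 1(b), $u^{n_k}$ eventually vanishes on every such subset, and it tends to zero uniformly on $\overline K$. Therefore $u^{n_k}\le v_K+o(1)$ by (C1). For fixed $\omega$, small $\rho$, and large $k$, the hypotheses of Lemma 4(a) follow as in step (iii) of the preceding proof. We obtain
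$$1+V'_+/2\le(1+10d\omega)^2\max\big(p_\tau(K,x),1/2\big).$$
Letting $\omega\to0$ and $V'\uparrow V$ completes the proof. ∎

**Theorem 2.** *Let $d\ge2$. For all but countably many loads, any two weak solutions of* (HS) *agree up to a null set at almost every time.*

*Choose any weak solution $A_\tau$ for each load. For small $\delta$, put $r=(2\delta)^{1/7}$, $\Lambda=1+C_1r$, and $\varepsilon=C_2r$. Then the iterates of Algorithm 1 with load $\tau\in J$ satisfy, for all $n\ge0$,*

$$\Lambda^{-1}A_{\tau+\varepsilon}(n\delta)\subset A^n\subset\Lambda A_{\tau-\varepsilon}(n\delta),\tag{12}$$

$$|A^n\triangle A_\tau(n\delta)|\le C\varepsilon+|A_{\tau-\varepsilon}(n\delta)|-|A_{\tau+\varepsilon}(n\delta)|.\tag{13}$$

*The integral over $J$ of the right side of* (13) *is at most $C\delta^{1/7}$, uniformly in $n$.*

*Proof.* Proposition 2 gives (12), and also the same inclusions with $A_\tau(n\delta)$ in place of $A^n$. Comparing volumes gives (13).

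Let $A$ and $A'$ be weak solutions for loads $\tau>\tau'$. By Proposition 2, $A(t)\subset\Lambda'A'(t)$ for all $\Lambda'>1$ close to $1$. Since dilations are continuous in $L^1$, it follows that $|A(t)\setminus A'(t)|=0$. Hence $|A_\tau(t)|$ is nonincreasing in $\tau$, which gives the bound on the integral.

It also follows that, for every small $\eta>0$, two weak solutions for the load $\tau$ differ at time $t$ by a set of measure at most $|A_{\tau-\eta}(t)|-|A_{\tau+\eta}(t)|$. Uniqueness therefore holds at every interior continuity point of the monotone function $\tau\mapsto\int_0^\infty e^{-t}|A_\tau(t)|\,dt$. ∎

By Theorem 1, all iterates satisfy $u^n\le U_{\tau+C\delta}$. We now determine how long they take to rise to $U_\tau$.

**Theorem 3.** *Let $d\ge2$, $\tau\in J$, and $0<\eta\le b/4$. Let $n_\delta$ be the first index with $u^n\ge U_\tau-\eta$ in $\overline\Omega$. There is $T=T(\eta,\tau)<\infty$ such that*
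$$c/\delta\le n_\delta\le T/\delta\quad\text{for all sufficiently small }\delta.$$

*Proof.* Since $U_\tau$ is Lipschitz, there is a point $z$ at distance at least $c$ from $\partial\Omega$ with $U_\tau(z)\ge b/2$. By Lemma 5, $u^n(z)\le\delta$ for $n\delta\le c$. This gives the lower bound.

For the upper bound, define the lower semicontinuous function
$$v(x)=\lim_{j\to\infty}\ \inf\{u^n(z):\ \delta\le1/j,\ n\delta\ge j,\ |z-x|\le1/j\}.$$
By compactness and the continuity of $U_\tau$, it suffices to show $v\ge U_\tau$. We prove that $v\in\mathcal S_\tau(0,1)$.

For $n\delta\ge1$, Lemma 1(a) allows comparison of $u^n$ with $b_\tau(1-\ell/c)-F\ell(c-\ell)/2$ in $\Omega\cap\{\ell<c\}$, where $\ell$ is the distance to a supporting hyperplane. Hence $v\ge b_\tau$ on $\partial\Omega$. If $v(x)>0$, then for large $j$ we have $u^{n-1}>\delta$, and thus $-\Delta u^n=f_\tau$, in a fixed neighborhood of $x$. The supersolution inequality passes to $v$.

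Suppose that $v(x)=0$ and that $\varphi$ touches $v$ from below at $x$, with $\nabla\varphi(x)=p\nu$, $|\nu|=1$, and $p>1$. Then $u^n\ge\varphi-o(1)$ uniformly near $x$ as $j\to\infty$. Choose a small $r$ such that $\varphi>0$ on $\overline B(z_0,r)\setminus\{x\}$, where $z_0=x+r\nu$. Fix $\omega,V>0$ with $p>(1+10d\omega)^2(1+V/2)$. Then choose $\rho$ small, $\eta'>0$ small, and $j$ large, in this order.

Let $\delta\le1/j$, $n\delta\ge j$, and $d_n=\operatorname{dist}(z_0,A^n)$. If $d_{n+1}\le r+\eta'$, then a nearest point $y\in A^{n+1}$ satisfies $\varphi(y)\le o(1)$. By our choices, $|y-x|$ is as small as we wish compared with $\omega\rho$ and $\omega r$. If also $d_n\ge d_{n+1}-V\delta$, then Lemma 4(b) applies at $y+V\delta(z_0-y)/|z_0-y|$ and contradicts the choice of $\omega$ and $V$.

Thus $d_n$ increases by more than $V\delta$ in each step until it exceeds $r+\eta'$. After a bounded further time, $A^n$ therefore avoids $B(x,\eta')$, and $-\Delta u^n\ge-F$ there. The mean value inequality now gives, for small $s>0$,
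$$v(x)\ge\frac1{|B_s|}\int_{B(x,s)}\varphi_+\,dz-Fs^2>0,$$
which is a contradiction. ∎

### 4.4. Convergence in finite element subspaces.

Let $d\ge1$, and let $\Omega$ be a convex polytope with a simplicial mesh of size $h$. Let $X_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions. We assume that the nodal basis functions, including those of boundary nodes, satisfy

$$\int_\Omega\nabla\phi_i\cdot\nabla\phi_j\,dx\le0\quad\text{for }i\ne j.\tag{14}$$

This holds on nonobtuse meshes. Let $S_h(A)$ solve (1) in $b_\tau+X_h$. By (14), the nodal versions of (C1) and (C2) hold.

Let $R_h$ be the Ritz projection, extended so that it preserves constants. Define $e_h$ as the least number such that $e_h\ge h^2$ and
$$\|v-R_hv\|_\infty\le e_h\|\Delta v\|_\infty\quad\text{for all }v\in H_0^1(\Omega)\text{ with }\Delta v\in L^\infty(\Omega).$$
On an interval, $e_h=h^2$. On quasi-uniform meshes of a rectangle, $e_h\le Ch^2|\log h|^2$, with $C$ depending also on the mesh regularity. Indeed, by [24] the Ritz error in the maximum norm is at most $C|\log h|$ times the best approximation error. Odd reflection gives $\|v\|_{W^{2,s}}\le Cs\|\Delta v\|_\infty$, and one takes $s=|\log h|$.

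We consider two rules for the cohesion set $\mathcal A_h(v)$ of a discrete function $v$.

**(E)** $\mathcal A_h(v)=\{v\le\delta\}$. In this case put $\kappa=e_h/\delta^2$.

**(T)** $\mathcal A_h(v)$ is the union of the elements contained in $\{v\le\delta\}$, as in [17]. In this case put $\kappa=e_h/\delta^2+h/\delta$.

Set $A_h^0=\overline\Omega$, $u_h^n=S_h(A_h^n)$, and $A_h^{n+1}=\mathcal A_h(u_h^n)$. As in Proposition 1, $u_h^n$ increases to a solution $u_h^\star$ of $u=S_h(\mathcal A_h(u))$, which lies below every nonnegative discrete supersolution.

For rule (T), $u_h^\star$ is the output of the original PDAS algorithm of [17], applied to this discrete problem and started from full cohesion. Indeed, under (14) that algorithm terminates at a discrete solution [17, Theorem 2]. Each of its iterates vanishes at the contact-active nodes and satisfies the discrete equation at the others. By induction and the discrete form of (C2), its cohesion sets contain $\mathcal A_h(u_h^\star)$ and its iterates lie below $u_h^\star$.

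**Lemma 6.** *Let $h\le\delta$ and $u=S(A)$. Then $\|u-S_h(A)\|_\infty\le Ce_h/\delta$. If $u(x)\le\delta$, then $|\nabla u|\le C$ in $B(x,\delta)$.*

*Proof.* We have $|\Delta u|\le1/\delta$. If $u(x)\le\delta$, then $x\in A^1$, so $B(x,2\delta)\subset\Omega$ by Lemma 1(a). Harnack's inequality gives
$$u\le C\big(u(x)+s^2/\delta\big)\quad\text{on }B(x,s),\qquad s\le3\delta/2.$$
The gradient bound follows from interior estimates.

For the first assertion we use the classical barrier argument; compare [22]. The function $R_hu+e_h/\delta$ is a nonnegative discrete supersolution, so it lies above $S_h(A)$. If $R_hu>Ce_h/\delta$ at a node and $C$ is large, then the displayed inequality shows that $u$ has no zero within distance $h$ of that node. Hence $R_hu$ satisfies the discrete equation there. The discrete form of (C2) gives $R_hu-Ce_h/\delta\le S_h(A)$. ∎

**Theorem 4.** *Assume* (14), *let $\tau\in J$, and let $\delta$ and $\kappa$ be small. Then*

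$$U_{\tau-\varepsilon}\le(u_h^\star-\delta)_+\le U_{\tau+\varepsilon},\qquad\varepsilon=C(\delta+\kappa).\tag{15}$$

*If $d\ge2$, then* (12) *and* (13) *hold for $A_h^n$ with the same $\Lambda$ and with $\varepsilon=C(\delta^{1/7}+\kappa)$.*

*Proof.* Let $k_\pm=(1\pm C_3\kappa)^{1/2}$. Let $u_\pm^n$ and $A_\pm^n$ be the iterates of Algorithm 1 with the same $\sigma$, but with the threshold $k_\pm^2\delta$ in step (2). Write $e=Ce_h/\delta$ for the bound in Lemma 6. We claim that, for large $C_3$,

$$A^n_-\subset A_h^n\subset A^n_+,\qquad u_+^n-e\le u_h^n\le u_-^n+e.\tag{16}$$

The inclusions hold for $n=0$. By monotonicity and Lemma 6 they imply the inequalities. These in turn give $A_h^{n+1}\subset\{u^n_+\le\delta+e\}\subset A_+^{n+1}$.

If $x\in A_-^{n+1}$, then $u_h^n(x)\le k_-^2\delta+e\le\delta$. At the vertices of an element containing $x$, the gradient bound gives $u_h^n\le k_-^2\delta+Ch+e$, which is at most $\delta$ under rule (T). Under either rule, $x\in A_h^{n+1}$. This proves (16).

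The functions $u_\pm^n/k_\pm$ are the iterates of Algorithm 1 for the cohesion length $\delta_\pm=k_\pm\delta$ and the data $(f_\tau,b_\tau)/k_\pm$. These data lie between those of the loads $\tau-C\kappa$ and $\tau+C\kappa$. Let $n\to\infty$ in (16), and denote the limits by $u_\pm^\star$. Monotonicity in the data and Theorem 1 give
$$(u_h^\star-\delta)_+\ge k_+\big(u^\star_+/k_+-\delta_+\big)_+\ge U_{\tau-\varepsilon},\qquad(u_h^\star-\delta)_+\le u^\star_-/k_-\le U_{\tau+\varepsilon}.$$

For the second assertion, note that $\delta_\pm\le2\delta=r^7$. With the larger value of $\varepsilon$, Proposition 2 gives
$$\Lambda^{-1}A_{\tau+\varepsilon}(n\delta_-)\subset A^n_-\subset A_h^n\subset A^n_+\subset\Lambda A_{\tau-\varepsilon}(n\delta_+).$$
Since $\delta_-\le\delta\le\delta_+$ and the flows are nonincreasing, (12) follows. Estimate (13) follows as in Theorem 2. ∎

Corollary 1 turns (15) into an error estimate of order $\delta+\kappa$, on average over the load and for almost every load. On quasi-uniform meshes of a rectangle, rule (E) with $\delta=(h|\log h|)^{2/3}$ gives the order $(h|\log h|)^{2/3}$. Rule (T) with $\delta=h^{1/2}$ gives the order $h^{1/2}$.

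## 5. An example.

Let $\Omega=(-3/2,3/2)$, $f=0$, $b=1$, and $\tau=0$. Write $\ell(x)=3/2-|x|$.

Let $v\in\mathcal S_{-\varepsilon}(0,1)$ with small $\varepsilon\ge0$. By Lemma 2 we may take $v$ continuous. Suppose its first zero, seen from an endpoint, lies at distance $\ell_0\le1$. Comparison with a parabola gives $(1-\varepsilon)/\ell_0-\varepsilon\ell_0/2\le1$. Consequently,

$$\{\ell<1-2\varepsilon\}\subset\{U_{-\varepsilon}>0\},\qquad U_0=(1-\ell)_+.\tag{17}$$

The Griffith energy $\frac12\int|v'|^2dx+\frac12|\{v>0\}|$ equals $2$ for $v=U_0$ and $3/2$ for $v\equiv1$. The state selected by the algorithm thus need not be a global minimizer.

**Proposition 4.** *In this example the load shift in* (5) *must be at least $\delta/2$. On a uniform mesh with $4\delta^2=k(k+1)h^2$ for an integer $k\ge4$, under either rule,* (15) *requires $\varepsilon\ge c(\delta+h^2/\delta^2)$, and*
$$\big|\{u_h^\star>\delta\}\triangle\{U_0>0\}\big|\ge c(\delta+h^2/\delta^2).$$

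*Proof.* Proposition 1 gives $u_0^\star\le\Psi_1(1-\delta-\ell)$. Hence $\{u_0^\star>\delta\}\subset\{\ell<1-\delta\}$, and the first assertion follows from (17).

On the right half of $\Omega$, prescribe the nodal values
$$v_j=0\quad(j\le0),\qquad v_j=\tfrac12\sigma h^2j(j+1)\quad(0\le j\le k).$$
Then $v_k=\delta$. Continue $v$ linearly with the slope $p=\sigma h(k+1/2)$, so that
$$p^2=1+\frac{h^2}{16\delta^2}.$$
The slope of $v$ jumps by $\sigma h$ at the nodes $0,\dots,k-1$ and by $\sigma h/2$ at the node $k$. These are exactly the discrete cohesion forces at those nodes under both rules.

Place the node $k$ as close to the endpoint as the condition $v(3/2)\ge1$ allows, and extend $v$ evenly. The result is a nonnegative discrete supersolution, so $u_h^\star\le v$. Since $h\le\delta/2$,
$$\{u_h^\star>\delta\}\subset\{\ell<(1-\delta)/p+h\}\subset\{\ell<1-c(\delta+h^2/\delta^2)\}.$$
Comparison with (17) proves the remaining assertions. ∎

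In one dimension the bound (15) for rule (E) is therefore sharp in both parameters. The example does not decide whether the term $h/\delta$ for rule (T) is needed. It does show that a fixed number $k$ of elements across the cohesive zone, however large, does not ensure convergence to the Griffith front as $h,\delta\to0$.
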